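# Strategyproof cost sharing for set cover games, nearly at the integrality gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A cost-sharing mechanism for a set cover game that lies in the core cannot have a budget balance factor below the integrality gap of the instance. We show that strategyproofness adds little to this bound. Given an algorithm that covers any group of bidders at $g$ times its fractional cost, we construct a strategyproof mechanism in the core that recovers a $1/\alpha$ fraction of the cost, with $\alpha=O(g+\log\log f)$. Here $f$ is the largest number of sets containing one bidder. Apart from one call to the given algorithm, the mechanism is deterministic and runs in polynomial time.

Deterministic ascending-price mechanisms, which include the Moulin, acyclic and dual-fitting mechanisms, are weaker. For fractional set cover games with $m$ sets, our mechanism has $\alpha=O(\log\log m)$, while the best worst-case factor of an ascending mechanism in the core is $\Theta(\sqrt{\log m})$.

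*Keywords:* Cost-sharing; Core; Strategyproof; Set cover; Integrality gap; Ascending auctions

## 1. Introduction

A provider who shares the cost of a service among its users faces two kinds of selfish behavior. A user may misreport his utility, and a group of users who are charged more than their stand-alone cost may leave. Strategyproofness guards against the first and the core against the second. Either requirement may force the provider to recover only a $1/\alpha$ fraction of the cost. This paper asks how much of the loss is due to strategyproofness.

For set cover games, the loss due to the core is understood. The prices that no group objects to are exactly the feasible solutions of the dual linear program, so the best $\alpha$ is the integrality gap. This goes back to Deng et al. [7] and Goemans and Skutella [11]; see Ref. [1] for a recent extension.

Devanur et al. [8] imposed both requirements. They turned the greedy algorithm into a strategyproof mechanism in the core with $\alpha=O(\log n)$, where $n$ is the number of bidders. Li et al. [14] obtained bounds logarithmic in the size of the largest set. Mehta et al. [15] placed the greedy mechanism in the class of acyclic mechanisms, and obtained $\alpha=f$ from the primal-dual algorithm when each bidder lies in at most $f$ sets. The older method of Moulin and Shenker [17] needs cross-monotonic cost shares, which can be limited to an $O(1/n)$ fraction of the cost [12].

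Each of these guarantees is the approximation factor of one particular algorithm, and does not improve when a better rounding algorithm is available. For example, covering points in the plane by weighted disks has a constant integrality gap [5], yet the bounds above give only $O(\log n)$. Georgiou and Swamy [10] do convert arbitrary LP-relative algorithms into cost-sharing mechanisms, but their prices are not required to lie in the core.

We give such a conversion within the core. From any algorithm that covers each group of bidders at $g$ times its fractional cost, we obtain a strategyproof mechanism in the core with
$$\alpha=O(g+\log\log f)$$
(Theorem 7). Thus, on every instance whose integrality gap is at least $\log\log f$, strategyproofness costs only a constant factor. On every instance and for all bids, the mechanism collects an $\Omega(1/\log\log f)$ fraction of the most that any core allocation could collect from the bidders it serves. With the greedy algorithm it retains $\alpha=O(\log n)$. With the randomized algorithm of Ref. [5] it gives $\alpha=O(\log\log n)$ for weighted disks.

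The mechanisms of Refs. [8,15,17] are all *ascending*: they raise prices, and a bidder who refuses a price leaves for good. Ours is not, and we show that it cannot be. Consider the fractional set cover game, in which the core causes no loss at all. We give a deterministic ascending mechanism in the core with $\alpha=O(\sqrt{\log f})$ for this game (Theorem 10). We then show that every such mechanism has $\alpha=\Omega(\sqrt{\log m})$ on some instances with $m$ sets and $m^2$ bidders, regardless of its running time (Theorem 13). Ascending auctions are known to lose welfare [9,20]. The loss here is in cost recovery, with no welfare requirement.

Our mechanisms select some bidders as *sponsors*, who must pay a small fixed fraction of their stand-alone cost, and serve the bidders who are not needed as sponsors for free. The remaining price range of a sponsor is so short that the greedy mechanism loses little on it. In the main mechanism, a bidder is served for free if he would not have been selected even had he offered to pay. This test ignores his own bid, but it refers to a different hypothetical input for each bidder. The key step shows that a single fractional cover, paid for by the actual sponsors, serves everyone who passes the test.

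As in Ref. [8], the objective is cost recovery, and we make no claim about social welfare.

### 1.1. Organization

Section 2 defines the game and adapts the greedy mechanism for use as a subroutine. Section 3 gives the main mechanism. Section 4 proves the matching bounds for ascending mechanisms.

## 2. The set cover cost sharing game

Let $N$ be a set of $n$ bidders, and let $T$ be a collection of $m$ distinct subsets of $N$ with rational costs $c_S>0$. Every bidder lies in at least one and at most $f$ sets. In asymptotic bounds we take $f\ge4$. For a vector $x$ and a set $X$, write $x(X)=\sum_{i\in X}x_i$.

For $X\subseteq N$, let $C(X)$ be the least cost of a subcollection covering $X$. The fractional cost of $X$ is
$$C^*(X)=\min\Big\{\sum_S c_S\lambda_S:\ \lambda\ge0,\ \sum_{S\ni i}\lambda_S\ge1\ \ \forall i\in X\Big\}.$$
Both functions are monotone and subadditive. By LP duality,
$$C^*(X)=\max\{x(X):\ x\ge0,\ x(S)\le c_S\ \ \forall S\in T\}.\tag{1}$$
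The *integrality gap* of the instance is $\max_{X\neq\emptyset} C(X)/C^*(X)$. The *fractional set cover game* has cost function $C^*$.

**Definition 1.** A *cost-sharing mechanism* maps bids $b\ge0$ to a set $A$ of served bidders, a cover of $A$, and prices $x$. In the fractional game the cover may be fractional.

We use the requirements of Ref. [8].

1. *Strategyproofness.* Whatever the others bid, a bidder maximizes his benefit by bidding his utility. His benefit is his utility minus his price if he is served, and zero otherwise.
2. *$\alpha$-approximate budget balance (BB).* The cover costs at most $\alpha\,x(A)$.
3. *Core.* $x(X)\le C(X)$ for all $X\subseteq A$. In particular, there is no surplus.
4. *No positive transfer (NPT).* $x\ge0$.
5. *Voluntary participation (VP).* $x_i\le b_i$ for $i\in A$, and $x_i=0$ for $i\notin A$.
6. *Consumer sovereignty (CS).* Each bidder is served whenever his bid exceeds some value that does not depend on the other bids.

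The following is well known [7,11].

**Lemma 1.** *Assume NPT and VP. Prices are in the core, for $C$ or for $C^*$, if and only if $x(S)\le c_S$ for all $S\in T$. If CS also holds, an $\alpha$-approximate BB mechanism in the core of $C$ has $\alpha$ at least the integrality gap.*

**Proof.** Core prices satisfy $x(S)=x(S\cap A)\le C(S\cap A)\le c_S$. Conversely, these inequalities give $x(X)\le C^*(X)\le C(X)$ by (1). For the last claim, let the members of $X$ bid high and the others bid zero. The cost is at least $C(X)$ and the revenue is at most $C^*(X)$. □

Say that a mechanism has *load* $\Lambda$ if its prices always satisfy $x(S)\le\Lambda c_S$ for all $S$. To *scale* it, run it on the bids $\Lambda b$ and divide the prices by $\Lambda$. This puts it in the core and preserves strategyproofness, NPT, VP and CS. We describe our mechanisms before scaling.

Throughout, let
$$B=\lceil\log_2 6f\rceil,\qquad d_i=\min_{S\ni i}c_S,\qquad p_i=d_i/B .$$
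We call $p_i$ the *fee* of bidder $i$. Note that $f2^{-B}\le1/6$.

### 2.1. The greedy stage

The last stage of both our mechanisms is the greedy mechanism of Ref. [8], with prices proportional to the fees and starting from them. Its analysis follows the usual harmonic bound [6].

**Algorithm 1** (*Greedy stage*).

*Input:* a parameter $\kappa\ge1$, and a set $D$ of sponsors, each with $b_i\ge p_i$.

Set $R\leftarrow D$. While $R\ne\emptyset$:

1. Among the sets meeting $R$, choose $S$ minimizing $c_S/(\kappa\,p(S\cap R))$, breaking ties in a fixed order. Let $t$ be the larger of this ratio and $1$.
2. Offer the price $tp_i$ to each $i\in S\cap R$, in a fixed order. Bidder $i$ accepts if and only if $b_i\ge tp_i$.
3. At the first refusal, remove that bidder from $R$ and start a new iteration. If all accept, buy $S$, serve $S\cap R$ at these prices, and remove these bidders from $R$.

**Lemma 2.** *Let $W$ be the set of sponsors served by Algorithm 1.*

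*(a) The offers to a sponsor $i$ never decrease, and lie in $[p_i,d_i]$.*

*(b) The sets bought cover $W$ and cost at most $\kappa\,x(W)$.*

*(c) $x(S)\le p(S\cap D)+c_S(\ln B)/\kappa$ for every $S$.*

*(d) There is a set $Q\subseteq W$ with $p(Q)\le x(W)$ such that $p(S\cap(D\setminus Q))\le c_S$ for every $S$.*

**Proof.** The ratios only grow as $R$ shrinks, so $t$ never decreases. The cheapest set containing a member of $R$ has ratio at most $B$, so $t\le B$. This proves (a). A set $S$ that is bought collects $t\,p(S\cap R)\ge c_S/\kappa$, which proves (b).

Write $x_i=t_ip_i$ for $i\in W$. Then
$$x(S)=p(S\cap W)+\int_1^B p(\{i\in S\cap W: t_i>\tau\})\,d\tau .$$
If the set in the integrand is nonempty, it lies in $R$ at the first iteration with $t>\tau$. In that iteration $t$ equals the minimum ratio, so $p(S\cap R)\le c_S/(\kappa\tau)$. Integrating gives (c).

For (d), let $Q$ be the set of sponsors served with $t=1$. Nobody refuses while $t=1$, so $R=D\setminus Q$ when these iterations end. At that point every set meeting $R$ has ratio above $1$. □

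## 3. Cost sharing near the integrality gap

### 3.1. Choosing the sponsors

For every $H\subseteq N$ we define a set of sponsors $D(H)\subseteq H$. In the mechanism, $H$ will be the set of bidders who can afford their fees.

We use an exponential penalty on the packing constraints, as in Ref. [18]. Let $\phi$ be the continuous function on $[0,\infty)$ with $\phi(k/B)=2^{k-3B}$ for $k=0,1,\dots,3B$, linear between these points, and of slope $B$ beyond $3$. It is positive and strictly increasing. Its slope never exceeds $B\phi$, so
$$|\ln\phi(s)-\ln\phi(s')|\le B|s-s'|.\tag{2}$$
Consider the concave program
$$\max_{q\in[0,1]^H}\ \ \sum_{i\in H}p_iq_i-\sum_S c_S\int_0^{\ell_S}\phi(s)\,ds,\qquad\text{where }\ \ell_S=\frac1{c_S}\sum_{i\in S\cap H}p_iq_i .$$
Splitting each $\ell_S$ into one variable per linear piece of $\phi$ turns this into a convex quadratic program with rational data. It can therefore be solved exactly in polynomial time [13]. Fix a deterministic algorithm for it, and let $q=q(H)$ be the solution returned. Put
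$$\lambda_S=\phi(\ell_S),\qquad z_i=z_i(H)=\sum_{S\ni i}\lambda_S\quad\text{for all } i\in N .$$
The derivative of the objective in $q_i$ is $p_i(1-z_i)$. Hence, for $i\in H$,
$$q_i>0\ \Rightarrow\ z_i\le1,\qquad\qquad q_i<1\ \Rightarrow\ z_i\ge1.\tag{3}$$
If $\ell_S>0$, then $S$ contains a bidder with $q_i>0$, and so $\lambda_S\le1$. Thus $\ell_S\le3$ for every $S$.

The next lemma says that one bidder cannot greatly increase his own coverage. It is in the spirit of the stability of regularized optimization under the addition of one data point [4].

**Lemma 3.** *For all $H\subseteq N$ and $i\in N$, $\ z_i(H\cup\{i\})\le e\cdot z_i(H)$.*

**Proof.** Use primes for the quantities belonging to $H\cup\{i\}$. We may assume that $i\notin H$ and $z_i'>z_i$. Set $q_i=0$. Exchanging the order of summation gives
$$\sum_S c_S(\ell_S'-\ell_S)(\lambda_S'-\lambda_S)=\sum_{j\in H\cup\{i\}}p_j(q_j'-q_j)(z_j'-z_j).$$
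Let $j\in H$. If $q_j'>q_j$, then (3) gives $z_j'\le1\le z_j$. If $q_j'<q_j$, it gives $z_j\le1\le z_j'$. So the term of $j$ is never positive, and the right side is at most $p_i(z_i'-z_i)$.

Every term on the left is nonnegative. Keep only the sets containing $i$, for which $c_S\ge d_i=Bp_i$. By (2), the left side is at least
$$p_i\sum_{S\ni i}\Big(\lambda_S'\ln\frac{\lambda_S'}{\lambda_S}+\lambda_S\ln\frac{\lambda_S}{\lambda_S'}\Big)\ \ge\ p_i(z_i'-z_i)\ln\frac{z_i'}{z_i},$$
where we applied the log-sum inequality twice. Hence $\ln(z_i'/z_i)\le1$. □

Call a set $S$ *heavy* if $\ell_S\ge2$. Define
$$K=\sum_{S\text{ heavy}}c_S\lambda_S,\qquad \hat z_i=\sum_{S\ni i,\ S\text{ heavy}}\lambda_S .$$
Every other set has $\lambda_S<2^{-B}$, so
$$z_i-1/6\le\hat z_i\le z_i .\tag{4}$$
We now round $q$ by sampling with alterations [3], made deterministic by a pessimistic estimator [19].

**Lemma 4.** *From $H$ one can compute, deterministically and in polynomial time, a set $D=D(H)$ such that*

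*(a) $\{i\in H:q_i=1\}\subseteq D\subseteq\{i\in H:q_i>0\}$;*

*(b) $p(S\cap D)\le10c_S$ for every $S$;*

*(c) $\sum_{i\in D}p_i\hat z_i\ge 5K/3$.*

**Proof.** For $v\in[0,1]^H$ let
$$G(v)=\sum_{i\in H}p_i\hat z_iv_i\Big[1-64^{-B}\sum_{S\ni i}\ \prod_{j\in (S\cap H)\setminus\{i\}}\Big(1+\frac{v_jd_j}{c_S}\Big)\Big].$$
At $v=q$ each product is at most $e^{B\ell_S}\le e^{3B}\le32^B$. So each bracket is at least $1-f2^{-B}\ge5/6$. Also,
$$\sum_{i\in H}p_i\hat z_iq_i=\sum_{S\text{ heavy}}\lambda_Sc_S\ell_S\ge2K.$$
Thus $G(q)\ge5K/3$.

The function $G$ is affine in each coordinate. We can therefore move the fractional coordinates of $q$ to $0$ or $1$, one at a time, without decreasing $G$. Call the result $v$. Let $D'$ consist of those $i$ with $v_i=1$ whose bracket at $v$ is positive. Then $\sum_{i\in D'}p_i\hat z_i\ge G(v)\ge5K/3$.

Suppose that $S$ contains some $i\in D'$. The product belonging to $i$ and $S$ is less than $64^B$. Since $1+a\ge2^a$ on $[0,1]$, the sum of $v_jd_j/c_S$ over $j\in(S\cap H)\setminus\{i\}$ is less than $6B$. Hence $p(S\cap D')\le6c_S+p_i\le7c_S$.

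Take $D=D'\cup\{i\in H:q_i=1\}$. Parts (a) and (c) hold by construction, and (b) follows from $\ell_S\le3$. □

### 3.2. The mechanism

**Algorithm 2** (*Mechanism for set cover*).

*Input:* the instance, the bids, and an algorithm that covers any $X\subseteq N$ at cost at most $g\,C^*(X)$.

1. Let $H=\{i:b_i\ge p_i\}$.
2. Let $F=\{i\in N: i\notin D(H\cup\{i\})\}$. Serve these bidders at price zero, and cover them using the given algorithm.
3. Run Algorithm 1 on $D(H)$ with $\kappa=\lceil\log_2B\rceil$.

The sets $F$ and $D(H)$ are disjoint, and the served set is $A=F\cup W$. Note that $F$ may contain bidders who cannot afford their fees.

**Lemma 5.** *Algorithm 2 is strategyproof and satisfies NPT, VP and CS.*

**Proof.** Fix the bids of everyone except $i$. The set $H\cup\{i\}$ does not depend on $b_i$. If $i\notin D(H\cup\{i\})$, then $i$ is served for free whatever he bids.

Otherwise he is not served when $b_i<p_i$, and all bids $b_i\ge p_i$ lead to the same set of sponsors. Let $\theta_i$ be his final price in Algorithm 1 if he accepts every offer. By Lemma 2(a), $\theta_i\in[p_i,d_i]$, and he is served exactly when $b_i\ge\theta_i$, at price $\theta_i$.

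In both cases he faces a price in $[0,d_i]$ that does not depend on his bid, and he is served exactly when he bids at least that price. □

**Lemma 6.** *$C^*(F)\le 7.5\,x(W)$.*

**Proof.** Let $q$, $\lambda$, $\hat z$, $K$ and $D$ be those of the actual set $H$.

Take $i\in F$. By Lemma 4(a), $q_i(H\cup\{i\})<1$, so (3) gives $z_i(H\cup\{i\})\ge1$. By Lemma 3 and (4), $\hat z_i\ge1/e-1/6>1/5$. So the weights $5\lambda_S$ on the heavy sets cover all of $F$ fractionally, and $C^*(F)\le5K$.

Let $Q$ be as in Lemma 2(d). Every $i\in D$ has $q_i>0$, and hence $\hat z_i\le1$. Therefore
$$x(W)\ge p(Q)\ge\sum_{S\text{ heavy}}\lambda_S\,p(S\cap Q)\ge\sum_{S\text{ heavy}}\lambda_S\big(p(S\cap D)-c_S\big)=\sum_{i\in D}p_i\hat z_i-K .$$
By Lemma 4(c), this is at least $2K/3$. □

By Lemmas 2(c) and 4(b), Algorithm 2 has load $10+(\ln B)/\kappa\le11$. By Lemmas 2(b) and 6, its cover costs at most $(7.5g+\kappa)\,x(A)$, and $C^*(A)\le(7.5+\kappa)\,x(A)$. It evaluates $D(\cdot)$ at most $n+1$ times. Scaling by $11$ gives the main result.

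**Theorem 7.** *Let $\kappa=\lceil\log_2\lceil\log_26f\rceil\rceil$. Suppose an algorithm is given that covers any $X\subseteq N$ at cost at most $g\,C^*(X)$. The scaled Algorithm 2 is strategyproof, is in the core, satisfies NPT, VP and CS, and is $(83g+11\kappa)$-approximate BB. It computes the served set and the prices deterministically in polynomial time, and calls the given algorithm once to build the cover. For all bids,*
$$x(A)\ \ge\ \frac{C^*(A)}{83+11\kappa}.$$

If running time is ignored, $g$ may be taken to be the integrality gap. Together with Lemma 1, this places the best factor for each instance between $g$ and $O(g+\log\log f)$.

## 4. Ascending mechanisms

In this section we consider the fractional game. By (1), any group of bidders has core prices that recover its full cost, so any loss is due to incentives.

**Definition 2.** An *ascending mechanism* starts with all bidders active at price zero. In each step it offers one active bidder a price above his current one. The choice is a deterministic function of the instance and the earlier answers. The bidder accepts if the offer is at most his bid, and otherwise becomes inactive. On every bid vector the mechanism stops after finitely many steps, and serves the active bidders at their current prices.

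These are clock auctions in the sense of Milgrom and Segal [16]. They include the mechanisms of Moulin and Shenker, the set cover mechanism of Ref. [8], and all acyclic mechanisms, whose offers to a bidder never decrease [15]. An offer that repeats the current price can be skipped.

Ascending mechanisms satisfy NPT and VP. They are also weakly group-strategyproof: no coalition can make all its members strictly better off by lying. Indeed, the first member to give a false answer ends with benefit at most zero.

### 4.1. The mechanism

An ascending mechanism must find its sponsors by asking. We keep a set $F$ of untested bidders and a set $D$ of sponsors. To *test* $i\in F$ is to remove him from $F$, offer him $p_i$, and add him to $D$ if he accepts. The tests are guided by multiplicative weights, as in online set cover [2]. Let $h=\lceil\sqrt B\rceil$.

**Algorithm 3** (*Ascending mechanism*).

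Start with $F=N$ and $D=\emptyset$. Break all ties in a fixed order.

1. Maintain $\ell_S=p(S\cap D)/c_S$ and $\lambda_S=2^{\lfloor h\ell_S\rfloor-2h-B}$. While some $i\in F$ has $\sum_{S\ni i}\lambda_S<1$, test him.
2. Perform $3h+1$ rounds, stopping early if $F=\emptyset$. At the start of a round fix $K=C^*(F)$. Let $E$ be the set of sponsors added so far in this round, and maintain
$$M_S=\prod_{i\in S\cap E}\Big(1+\frac{d_i}{c_S}\Big),\qquad Z=fK+\sum_Sc_S(M_S-1).$$
While $p(E)<2K$ and some $i\in F$ has $\sum_{S\ni i}(M_S-1)<2Z/K$, test him. If the round ends with $p(E)\ge2K$, skip the remaining rounds.
3. Serve $F$ at price zero, and run Algorithm 1 on $D$ with $\kappa=1$. Output an optimal fractional cover of the served set.

**Lemma 8.** *Algorithm 3 has load $32h+13$.*

**Proof.** When $i$ is tested in step 1, each $S\ni i$ has $\lambda_S<1$, so $\ell_S<2+B/h\le2+h$. Step 1 therefore ends with $\ell_S\le h+3$ for all $S$.

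Consider a round of step 2. Since $Z\ge fK$, an acceptance by $i$ increases $Z$ by
$$d_i\sum_{S\ni i}M_S\le d_i(2Z/K+f)\le3d_iZ/K.$$
So before each test, $Z\le fK\exp(3Bp(E)/K)\le fKe^{6B}$. Each set containing the tested bidder then has $M_S<1+2fe^{6B}\le2^{B-1}e^{6B}$, and the test at most doubles $M_S$. Thus $M_S\le2^{10B}$ throughout the round. As $M_S\ge2^{Bp(S\cap E)/c_S}$, we get $p(S\cap E)\le10c_S$.

By Lemma 2(c), step 3 adds at most $\ln B\le h$ to the load. The total is at most $(h+3)+10(3h+1)+h$. □

**Lemma 9.** *At the end of Algorithm 3, $C^*(F)\le x(W)$.*

**Proof.** Let $Q$ be as in Lemma 2(d). We show that $C^*(F)\le p(Q)$.

Let $F_0$, $\ell$ and $\lambda$ denote the values at the end of step 1, and call $S$ heavy if $\ell_S\ge2$. Every other set has $\lambda_S<2^{-B}$, so the heavy sets cover each member of $F_0$ to extent at least $5/6$.

For a heavy set $S$, list its step 1 sponsors in order of acceptance. Let $G_S$ be the shortest suffix of this list with $p(G_S)\ge2c_S$. Then $p(G_S)\le3c_S$, and Lemma 2(d) gives $p(G_S\cap Q)\ge c_S$.

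Just before a bidder $i\in G_S$ was tested, the weight of $S$ was at least $2^{-3h}\lambda_S$. At that time the weights of the sets containing $i$ summed to less than $1$. Hence $\sum_{S:\,i\in G_S}\lambda_S\le2^{3h}$ for every $i$, and
$$2^{3h}p(Q)\ \ge\sum_{S\text{ heavy}}\lambda_S\,p(G_S\cap Q)\ \ge\sum_{S\text{ heavy}}\lambda_Sc_S\ \ge\ \frac56\,C^*(F_0).$$
So $C^*(F_0)\le2^{3h+1}p(Q)$.

If a round ends with $p(E)<2K$, the weights $K(M_S-1)/(2Z)$ cover the untested bidders at cost at most $K/2$. If all the rounds end this way, then $F$ becomes empty or its cost is halved $3h+1$ times, and we are done.

If a round ends with $p(E)\ge2K$, then Lemma 2(d) and (1) give $p(E\setminus Q)\le C^*(E)\le K$. So $p(Q)\ge K\ge C^*(F)$. □

Lemmas 2(b) and 9 give $C^*(A)\le2x(A)$. No offer to $i$ exceeds $d_i$, so CS holds. After scaling we obtain the following.

**Theorem 10.** *Every fractional set cover game has a polynomial-time ascending mechanism that is in the core, satisfies NPT, VP and CS, and is $\alpha$-approximate BB with $\alpha=64h+26=O(\sqrt{\log f})$.*

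### 4.2. A matching lower bound

An ascending mechanism cannot take back a price once it has been accepted. We force it to place a little revenue in one set in each of $L$ phases, until that set is overcharged.

**The instance.** Fix $L\ge1$. Let $k_l=8^{2L-l}$ for $1\le l\le L$, and let $\Pi=[k_1]\times\dots\times[k_L]$, where $[k]=\{1,\dots,k\}$. The bidders are the pairs $(\sigma,a)\in\Pi\times\Pi$. For each $\rho\in\Pi$ there is a set of cost $1$,
$$S_\rho=\{(\sigma,a):\ \text{for some } t,\ \ \sigma_j=\rho_j\text{ for all }j<t\ \text{ and }\ a_t=\rho_t\}.$$
Thus $m=|\Pi|\le2^{4.5L^2}$ and $n=m^2$. Put $\delta=65/L$ and $\eta=1/64$.

**The adversary.** We answer the offers adaptively, in phases $l=1,\dots,L$. When phase $l$ starts, each $j<l$ has a chosen value $\pi_j\in[k_j]$ and a set $O_j\subseteq[k_j]\setminus\{\pi_j\}$. The phase concerns the bidders
$$V_l=\{(\sigma,a):\ \sigma_j=\pi_j\text{ and }a_j\in O_j\text{ for all }j<l\}.$$
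We partition $V_l$ in three ways:

- *Column* $s$ consists of the bidders with $a_l=s$.
- *Row* $s$ consists of the bidders with $\sigma_l=s$. It has weight $1/4$.
- For each $j<l$, a *slab of level $j$* consists of the bidders with a given value of $a_j\in O_j$. It has weight $2^{-(l-j)}/4$.

Rows and slabs are called *cells*, and $w_X$ denotes the weight of cell $X$. The cells containing a given bidder have total weight less than $1/2$. Write $i\sim i'$ if $i$ and $i'$ are distinct and share a cell.

For $i\in V_l$, let $y_i$ be the increase in his price during this phase, divided by $\delta$. If he refuses an offer, $y_i$ is reset to $0$. A cell $X$ is *open* until the first time that $y(X)\ge w_X$, and is *closed* for the rest of the phase. Column $s$ closes when row $s$ closes. Define
$$\gamma_i=1-\sum_{i'\sim i}y_{i'}-\sum_{X\ni i,\ X\text{ an open cell}}w_X .$$

Some bidders will be declared *blockers*. An offer to bidder $i$ is answered by the first rule that applies.

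1. If $i$ is a blocker, accept.
2. If $i\notin V_l$, or his column is closed, refuse.
3. If accepting would bring the sum of $y$ over his column to at least $\eta$, accept and end the phase.
4. Accept if $\gamma_i>0$, and refuse otherwise.

When rule 3 ends the phase in column $s$, set $\pi_l=s$ and declare the active bidders of that column blockers. Let $O_l$ be the set of indices of the other open columns. For $j<l$, remove from $O_j$ the values of the closed slabs of level $j$. We do not update $y$ or close any cell on account of this last offer.

By rule 3, $y$ always sums to less than $\eta$ on each column. After an acceptance under rule 4, we have $y_i<\eta$ and $\sum_{i'\sim i}y_{i'}<1$. Hence, at all times,
$$y(X)\le1+\eta\quad\text{for every cell }X.\tag{5}$$

**Lemma 11.** *At any time during the $L$ phases, the set $A$ of active bidders satisfies $C^*(A)\ge L$.*

**Proof.** We first show that few cells close in phase $l$. Let $\mu_X=y(X)$ for an open cell and $\mu_X=w_X$ for a closed one. Consider the potential
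$$\Psi=\sum_{i\text{ in an open column}}y_i\ -\sum_{\{i,i'\}:\ i\sim i'}y_iy_{i'}\ -\sum_{\text{cells }X}w_X\mu_X ,$$
which starts at $0$. It changes as follows.

- A refusal under rule 2 does not decrease $\Psi$.
- A refusal under rule 4 changes $\Psi$ by $-\gamma_iy_i\ge0$.
- An acceptance under rule 4 that raises $y_i$ by $\Delta$ increases $\Psi$ by at least $\gamma_i\Delta>0$, before any column is closed.
- Closing a column decreases $\Psi$ by less than $\eta$.

So if $r$ columns are closed,
$$-\eta r\ \le\ \Psi\ \le\ \eta(k_l-r)-\sum_{X\text{ closed}}w_X^2 ,$$
and therefore $\sum_{X\text{ closed}}w_X^2\le k_l/64$.

It follows that at most $k_l/4$ rows close in phase $l$, and at most $4^{l-j}k_l/4=2^{-(l-j)}k_j/4$ slabs of level $j$. Over all phases, the coordinate $a_j$ thus loses at most $k_j/4$ values as closed columns, at most $k_j/4$ values as closed slabs, and the value $\pi_j$. At least $k_j/2-1\ge k_j/3$ values remain.

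Call a bidder of $V_l$ *open* if his column and all his cells are open. An open bidder has $\gamma_i\ge1-2\sum_{X\ni i}w_X>0$. He was also open at all earlier times in the phase, so he has not refused during it. All members of $V_{l+1}$ are open at the end of phase $l$. By induction on the phases, every open bidder is active.

The open bidders form a nonempty product set in which each $a_j$ takes at least $k_j/3$ values. Every member of $S_\rho$ has $a_j=\rho_j$ for some $j$. So $S_\rho$ contains at most a $\sum_j3/k_j<4/8^L$ fraction of the open bidders. Hence $C^*(A)\ge8^L/4\ge L$. □

**Lemma 12.** *At any time during the $L$ phases, the prices of the active bidders other than blockers sum to at most $\delta\,(3C^*(A)+L/4)$.*

**Proof.** Let the current phase be $\nu$. For $l\le\nu$, let $y^l$ be the latest vector $y$ of phase $l$, restricted to the bidders who are now active and are not blockers. The prices of these bidders are $\delta\sum_ly^l$.

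For each $l<\nu$, discard the part of $y^l$ on row $\pi_l$. That row was open when the phase ended, so the discarded parts sum to at most $L/4$. Let $\bar y$ be the sum of what remains. By (1), it suffices to show that $\bar y(S_\rho)\le3$ for every $\rho$.

Let $j$ be the first index below $\nu$ with $\rho_j\ne\pi_j$, or $j=\nu$ if there is none. Consider a bidder in $S_\rho\cap V_l$, and an index $t$ that witnesses his membership in $S_\rho$. We cannot have $t<\min(j,l)$, since then $a_t=\rho_t=\pi_t\notin O_t$. There are three cases.

- *$l<j$.* The bidder is in column $\pi_l$ if $t=l$, and in row $\pi_l$ if $t>l$. The active members of that column are blockers, and the part on that row was discarded. These phases contribute nothing.
- *$l=j$.* The bidder is in column $\rho_j$ or row $\rho_j$. By (5), this phase contributes at most $\eta+(1+\eta)$.
- *$l>j$.* Here $\sigma_j=\pi_j\ne\rho_j$ rules out $t>j$. So $t=j$, and the bidder is in the slab $a_j=\rho_j$. A phase in which this slab stays open contributes less than $2^{-(l-j)}/4$. A phase in which it closes contributes at most $1+\eta$, and all later phases contribute nothing.

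The total is at most $\eta+2(1+\eta)+1/4<3$. □

**Theorem 13.** *For every $L\ge1$ there is a set cover instance with unit costs, $m\le2^{4.5L^2}$ sets and $m^2$ bidders, with the following property. For every ascending mechanism that is in the core and satisfies CS, there are bids for which $A\neq\emptyset$ and*
$$x(A)\le\frac{260}{L}\,C^*(A).$$
*Consequently, the best worst-case budget balance factor of such mechanisms for fractional set cover games with $m$ sets is $\Theta(\sqrt{\log m})$.*

**Proof.** Run the mechanism against the adversary. Any finite sequence of answers is the one produced when each bidder bids the last price he accepted, or zero if he accepted none. It is also produced if the active bidders bid more.

All blockers lie in a single set, namely $S_\rho$ for any $\rho$ extending the values $\pi_j$ chosen so far. Their prices can never sum to more than $1$. Otherwise, let them bid high enough to be served by CS. The run begins in the same way and their prices cannot fall, so the core is violated.

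Each completed phase adds at least $\delta\eta$ to the total price of the blockers. Since $L\delta\eta=65/64>1$, phase $L$ is never completed.

All accepted prices are therefore bounded. An infinite run would be the run on the bids given by their suprema, contrary to Definition 2. So the mechanism stops during one of the $L$ phases. By Lemmas 11 and 12, and because $1=\delta L/65$,
$$x(A)\le\delta\big(3C^*(A)+L/4\big)+1\le4\delta\,C^*(A)=\frac{260}{L}\,C^*(A).$$
This gives the lower bound $\Omega(\sqrt{\log m})$. The upper bound is Theorem 10, since $f\le m$. □

On these instances, ascending mechanisms can guarantee only an $O(1/\sqrt{\log n})$ fraction of $C^*(A)$, whereas the mechanism of Theorem 7 guarantees an $\Omega(1/\log\log n)$ fraction. The comparison is with the fractional cost; we do not claim that the instances have a bounded integrality gap.

**Remark 14.** We do not know whether the term $\log\log f$ in Theorem 7 is necessary, or whether the same bound can be achieved with weak group-strategyproofness. Removing the term would have consequences beyond set cover. Take any monotone game with positive costs in which every subgame has a budget balanced core allocation. Listing each coalition as a set makes it a set cover game with integrality gap $1$ and $f<2^n$. A bound of $O(g)$ would give every such game a strategyproof mechanism in the core that recovers a constant fraction of the cost.
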